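\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Prob}{\mathsf{P}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{\bf Event-Triggered Estimation in Sensor Networks:\\
The Minimal Transmission Rate and an Asymptotically Optimal Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many sensors measure one linear Gaussian process in independent Gaussian noise and
maintain a common state estimate by broadcasting over a shared network. We determine,
in the limit of many weak sensors, the smallest transmission rate at which a mean
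squared error $D$ can be reached. The minimum is taken over all event-triggers, packet
contents and estimators. With $m$ sensors of noise variance $\sigma^2$ for each output,
it equals $(1+o(1))\,c(D)\sigma^2/(2\ln(m/\sigma^2))$, for stable and unstable systems
of any order. The function $c$ comes from a convex program in which communication is
priced by a Hankel norm, and we compute it in closed form for first-order systems. The
rate is attained by symmetric thresholds on filtered residuals together with a Kalman
filter. Scheduled transmission needs a rate of order $\sigma^2$, so the gain of
event-triggering grows without bound with the size of the network. For a Wiener process
observed in continuous time by sensors of fixed quality, the minimal rate is
asymptotically $1.294\ldots\times\sigma^2/(D^3\ln(mD^2/\sigma^2))$.
\end{abstract}

\section{INTRODUCTION}

An event-triggered sensor decides from its own data when to use the network. The
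instant of a transmission, and also the absence of one, then informs the estimator,
and the designs of trigger and estimator become coupled. For one sensor and a
first-order system this coupling is well understood. The work in \cite{astrom,rabi}
quantifies the gain over periodic sampling, which for a Wiener process in steady state
is a factor of three. For symmetric unimodal noise, a symmetric threshold and a linear
predictor are jointly optimal. This was proved by majorization in \cite{lipsa}, and by a
Lyapunov analysis of an alternating algorithm by Molin and Hirche \cite{molin}. The
resulting trade-off between error and rate is computed in \cite{chakravorty}.

The report \cite{molin} ends by proposing the joint design for a sensor network, in
which distributed sensors build a common estimate over a shared medium. Work on such
networks usually fixes the form of the triggers and then derives an estimator or a
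performance guarantee \cite{trimpe14,weerakkody,trimpe17}. Optimal structures are known
when the sensors observe independent sources, for instance in \cite{vasconcelos}. When
they observe the same dynamic state, each sensor holds private information about what
the others see, and the arguments for one sensor no longer apply. To our knowledge, the
minimal transmission rate for this problem was not known, even in order of magnitude.

The closest results concern a static parameter. Censoring of uninformative samples is
studied in \cite{rago,msechu}. Hadar and Shayevitz \cite{hadar} use the fact that the
largest of $m$ Gaussian samples is worth about $2\ln m$ typical ones, and this is the
source of the logarithm below. In the other direction, \cite{barnes20,barnes21} bound the
trace of the Fisher information of a public transcript by its number of bits or by its
mutual information. Those bounds do not cover our problem: a packet here may carry
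unlimited information, and a trace does not tell whether information arrives in time.
Dynamic sources with several observers are treated in \cite{kostina}, where the resource
is the bit rate of long block codes.

This report makes three contributions. First, it proves a lower bound on the error of
every design, valid for every network size. The bound decouples the network into
single-sensor problems of the kind studied in \cite{molin}, and limits what packets and
silence can convey in each of them by a Hankel norm. Second, it constructs a design that
meets the bound, including its constant, when the sensors are many and weak. This solves
the network problem to leading order for systems of any dimension. Symmetric thresholds
remain asymptotically optimal, but they act on a filtered residual, and the filter
depends on the accuracy required of the whole network. Third, the optimal filter and
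rate are found explicitly for first-order systems. This leads to a sharp law for
tracking a Wiener process, in which no scaling of the sensor noise is needed.

Section~\ref{S:problem} states the problem. Section~\ref{S:main} gives the lower bound,
the design and the first-order solution. Section~\ref{S:wiener} treats the Wiener process.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm of a vector, a matrix or a
square-summable sequence of these, and $\|\cdot\|$ for the operator norm. Convolution of
sequences is denoted by $*$. The standard normal density and upper tail are $\phi$ and
$\bar\Phi$, and $H(p)=-p\ln p-(1-p)\ln(1-p)$. The mean of a function $S$ over
$[-\pi,\pi]$ is $\langle S\rangle$. The symbol $\sim$ means that a ratio tends to one.

\section{PROBLEM FORMULATION}\label{S:problem}

The process is
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+w_k,\qquad x_0=w_{-1},
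\end{equation}
where $x_k\in\R^n$ and the $w_k$ are independent zero-mean Gaussian vectors with
covariance $W\succ0$. We put $x_k=0$ for $k<0$. There are $d$ types of sensors and $m$
sensors of each type, $M=dm$ in total. Sensor $i$, of type $\nu(i)$, measures
\begin{equation}\label{eq:sensor}
y^i_k=C_{\nu(i)}x_k+\sigma v^i_k .
\end{equation}
Here $C_1,\dots,C_d$ are the rows of a matrix $C$, and the $v^i_k$ are standard normal,
independent of each other and of the process. We assume that $(A,C)$ is detectable and fix
$K$ such that $A-KC$ has spectral radius below one. No single type needs to detect the state.

All sensors and the estimator hear the network and share a random seed that is independent
of the noises. Time slot $k$ consists of finitely many rounds, their number being chosen in
advance. In each round a sensor either stays silent or broadcasts a packet, which is a real
vector of any length. The decision and the packet are measurable functions of
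$y^i_0,\dots,y^i_k$, the seed and the record of all earlier rounds. The record lists who sent
what in which round, and $Z^k$ is the record at the end of slot $k$. The estimate $\hat x_k$
is a measurable function of $Z^k$ and the seed. A choice of all these functions is a
\emph{design}.

Let $\delta^i_k=1$ if sensor $i$ transmits in slot $k$, and $\delta^i_k=0$ otherwise. The
\emph{error} and the \emph{rate} of a design are
\[
\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\E|x_k-\hat x_k|^2
\qquad\text{and}\qquad
\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\sum_{i=1}^M\E\delta^i_k .
\]
We seek $R^*(D)$, the infimum of the rates of all designs with error at most $D$. Several
rounds and long packets are admitted only to make the lower bound stronger. Our design uses
one round per slot, and all but a small fraction of its packets contain a single bit.

A design is \emph{scheduled} if each decision to transmit depends only on the seed and the
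record. Periodic, variance-based and self-triggered schemes are of this kind, as is polling
by the estimator.

Limits in Section~\ref{S:main} are taken with $A,W,C,D$ fixed and
\begin{equation}\label{eq:regime}
\sigma\to\infty,\qquad \Lambda:=\ln(m/\sigma^2)\to\infty,\qquad \Lambda/\sigma^2\to0 .
\end{equation}
The average of $m$ measurements has noise variance $\sigma^2/m$. The first two conditions
therefore say that each sensor is poor while the network as a whole is accurate. The third
excludes only networks of size exponential in $\sigma^2$.

\section{JOINT DESIGN OF EVENT-TRIGGERS AND ESTIMATOR}\label{S:main}

\subsection{Preliminaries}

Let $\mathcal H$ be the Hilbert space of square-summable sequences $h=(h_0,h_1,\dots)$ of
real $n\times n$ matrices, and let $\mathcal H_0$ contain the finitely supported ones. Define
\[
Q(h)=2\tr h_0-\sum_{j\ge0}\big|W^{-1/2}(h_j-Ah_{j+1})\big|^2 .
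\]
The Hankel matrix $\Gamma_\nu(h)$ maps a scalar sequence $u$ to the sequence of row vectors
\[
(\Gamma_\nu(h)u)_j=\sum_{l\ge0}u_l\,C_\nu h_{j+l},\qquad j\ge0 .
\]
Put $\gamma(h)=\max_\nu\|\Gamma_\nu(h)\|$ and $\gamma_F(h)=\max_\nu|\Gamma_\nu(h)|$. The
function that governs the problem is
\begin{equation}\label{eq:P}
P(c)=\sup_{h\in\mathcal H_0}\big\{Q(h)-c\,\gamma(h)^2\big\},\qquad c>0 .
\end{equation}
The objective is concave in $h$. With $g_j=h_j-Ah_{j+1}$ we have
$h_j=(A-KC)h_{j+1}+g_j+KCh_{j+1}$, and iterating this identity gives
\begin{equation}\label{eq:coercive}
|h|\le\text{const}\cdot(|g|+|Ch|),\qquad h\in\mathcal H .
\end{equation}
Since $|Ch|^2\le d\gamma(h)^2$, it follows that $P$ is finite. It is also convex and
non-increasing, hence continuous. Let $D_{\min}$ and $D_{\max}\le\infty$ be its limits at
$\infty$ and at $0$. For $D_{\min}<D<D_{\max}$, convexity gives a unique $c(D)$ with
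$P(c(D))=D$, and $P-D$ changes sign strictly at this point.

The function $P$ has a meaning in linear filtering. A \emph{bank} $\B$ is a finite list of
triples $(\nu_q,u^q,c_q)$, $q=1,\dots,\bar q$. Each consists of a type, a finitely supported
sequence with $|u^q|=1$, and a weight $c_q>0$. The weight of the bank is $c_\B=\sum_qc_q$.
The bank is \emph{regular} if it contains the unit impulse $(1,0,0,\dots)$ for every type.
It defines the outputs
\begin{equation}\label{eq:virtual}
Y^q_k=\sqrt{c_q}\,(u^q*C_{\nu_q}x)_k+\eta^q_k
\end{equation}
and the number
\[
P_\B=\sup_{h\in\mathcal H_0}\Big\{Q(h)-\sum_qc_q|\Gamma_{\nu_q}(h)u^q|^2\Big\}.
\]
Suppose that the $\eta^q_k$ are independent standard normal noises. The quadratic form
subtracted from $2\tr h_0$ above, restricted to $h_j=0$ for $j>k$, applies the posterior
precision matrix of $(x_k,\dots,x_0)$ to each column of $h$. The supremum over these $h$ is
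therefore the least mean squared error for $x_k$ given $Y_0,\dots,Y_k$, and $P_\B$ is its
limit as $k\to\infty$.

For a regular bank with filters of length at most $L$, the system with state
$(x_k,\dots,x_{k-L+1})$ is stabilizable and detectable. Its Riccati recursion thus converges
to the stabilizing solution \cite{anderson}. The steady-state Kalman filter, started at zero,
then satisfies for arbitrary sequences $w$ and $\eta$
\begin{equation}\label{eq:kf}
x_k-\hat x_k=\sum_{j=0}^k(\alpha_jw_{k-1-j}+\beta_j\eta_{k-j}),\qquad
\sum_{j\ge0}\big(|\alpha_jW^{1/2}|^2+|\beta_j|^2\big)=P_\B ,
\end{equation}
where the matrices $\alpha_j$ and $\beta_j$ decay exponentially.

\begin{lemma}\label{lem:dual}
Every bank satisfies $P_\B\ge P(c_\B)$. For all $c,\eps>0$ there is a regular bank with
$c_\B=c+d\eps$ and $P_\B\le P(c)+\eps$.
\end{lemma}

\begin{proof}
The first claim follows from $|\Gamma_{\nu_q}(h)u^q|\le\gamma(h)$. For the second, let
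$Q_\eps(h)=Q(h)-\eps|Ch|^2$. This function is concave and continuous on $\mathcal H$, and by
\eqref{eq:coercive} it tends to $-\infty$ as $|h|\to\infty$. Let $\Gamma^L_\nu(h)$ consist of
the first $L$ columns of $\Gamma_\nu(h)$. The continuous seminorms
$\gamma_L(h)=\max_\nu\|\Gamma^L_\nu(h)\|$ increase to $\gamma(h)$.

Let $G=(G_1,\dots,G_d)$ range over positive semidefinite $L\times L$ matrices of total trace
$c$. Minimum and supremum can be exchanged for a continuous convex-concave function on convex
sets if the minimization is over a compact set \cite{sion}. Hence
\[
\min_G\sup_{h\in\mathcal H}\Big\{Q_\eps(h)-\sum_\nu|\Gamma^L_\nu(h)G_\nu^{1/2}|^2\Big\}
=\sup_{h\in\mathcal H}\{Q_\eps(h)-c\gamma_L(h)^2\}=:p_L .
\]
Take as filters the eigenvectors of a minimizing $G$ with positive eigenvalues, weighted by
these eigenvalues, and add a unit impulse of weight $\eps$ for each type. This is a regular
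bank of weight $c+d\eps$ with $P_\B\le p_L$. It remains to show that the decreasing sequence
$p_L\ge0$ has a limit $p\le P(c)$.

The objective defining $p_L$ is weakly upper semicontinuous, so it has a maximizer $h^L$.
These maximizers are bounded because $Q_\eps(h^L)\ge0$. Let $h$ be a weak limit of a
subsequence. For $L\ge L'$ we have $Q_\eps(h^L)-c\gamma_{L'}(h^L)^2\ge p$. Letting
$L\to\infty$ and then $L'\to\infty$ gives $Q(h)-c\gamma(h)^2\ge p$.

Finally, the finitely supported sequences $h^{(r)}_j=\max(1-j/r,0)h_j$ converge to $h$ in
$\mathcal H$. The matrix $\Gamma_\nu(h^{(r)})$ is the average of
$U_\omega\Gamma_\nu(h)U_\omega$ against the Fej\'er kernel, where $U_\omega$ is the unitary map
that multiplies the $j$th term of a sequence by $e^{\mathrm ij\omega}$. Thus
$\gamma(h^{(r)})\le\gamma(h)$, and $P(c)\ge p$.
\end{proof}

\subsection{A lower bound for arbitrary designs}

Fix a design and $h\in\mathcal H_0$ with $h_j=0$ for $j\ge L$. Let $\F_k$ be generated by the
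whole sequence $w$, the seed and $Z^k$, and put
\[
s^i_k=\sum_{j=0}^kv^i_{k-j}\,C_{\nu(i)}h_j .
\]
The next lemma says that the error can be small only if the record reveals the \emph{noise}
of the individual sensors. It is a van Trees inequality for the state path
\cite{bobrovsky,gill}, combined with the product structure of a public record as in
\cite{barnes20,barnes21}. No regularity of the design is needed.

\begin{lemma}\label{lem:decouple}
For $k\ge L$,
\[
\E|x_k-\hat x_k|^2\ \ge\ Q(h)-\frac1{\sigma^2}\sum_{i=1}^M\E\big|\E[s^i_k|\F_k]\big|^2 .
\]
\end{lemma}

\begin{proof}
We may assume that the left side is finite. Let $b$ be a coordinate vector and
$e=b^\top(x_k-\hat x_k)$. For $j<L$, add $\eps(h_j-Ah_{j+1})b$ to $w_{k-1-j}$ and subtract
$\eps C_{\nu(i)}h_jb/\sigma$ from every $v^i_{k-j}$. Then $x_{k-j}$ increases by $\eps h_jb$,
while no measurement up to time $k$ changes. So $e$ increases by $\eps b^\top h_0b$. Write the
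mean of the shifted $e$ with the Gaussian likelihood ratio and differentiate at $\eps=0$, which
is allowed since $\E e^2<\infty$. This gives
\[
b^\top h_0b=\E\Big[e\Big(T_0-\frac1\sigma\sum_is^i_kb\Big)\Big],\qquad
T_0=\sum_{j<L}b^\top(h_j-Ah_{j+1})^\top W^{-1}w_{k-1-j}.
\]
Both $e$ and $T_0$ are $\F_k$-measurable. With $T_i=-\E[s^i_kb|\F_k]/\sigma$ and
$T=\sum_{i=0}^MT_i$ we obtain $b^\top h_0b=\E[eT]$, and hence $\E e^2\ge2b^\top h_0b-\E T^2$.

The sequences $v^1,\dots,v^M$ are conditionally independent given $\F_k$. Indeed, they are
independent given $w$ and the seed. Each further entry of the record, silence included, is a
function of one $v^i$ and of what has already been conditioned on, so conditioning on it alters
only the $i$th factor. For distinct sensors it follows that
$\E[T_iT_{i'}]=\sigma^{-2}\E[(s^i_kb)(s^{i'}_kb)]=0$. Also
$\E[T_0T_i]=-\sigma^{-1}\E[T_0s^i_kb]=0$. Thus $\E T^2=\sum_{i=0}^M\E T_i^2$, and summation
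over $b$ proves the claim.
\end{proof}

Each term in the sum belongs to a single-sensor problem: a moving average of white noise is
estimated from packets and from silence. The following bound for this problem is the main step.

\begin{lemma}\label{lem:single}
Let $v_0,\dots,v_{N-1}$ be independent standard normal variables, let $\delta_k\in\{0,1\}$ be a
function of $v_0,\dots,v_k$, and let $p=\frac1N\sum_k\E\delta_k$. Let $\G_k$ be generated by
$\delta_0,\dots,\delta_k$ and $v_0,\dots,v_{\tau_k}$, where $\tau_k$ is the last $l\le k$ with
$\delta_l=1$, or $-1$ if there is none. Put $s_k=\sum_{j\le k}v_{k-j}C_\nu h_j$ and
$\Gamma=\Gamma_\nu(h)$. Then, for every $\eps>0$,
\[
\frac1N\sum_{k=0}^{N-1}\E\big|\E[s_k|\G_k]\big|^2\le
2(1+\eps)\|\Gamma\|^2H(p)+(1+1/\eps)|\Gamma|^2p .
\]
If every $\delta_k$ is $\G_{k-1}$-measurable, the left side is at most $|\Gamma|^2p$.
\end{lemma}

\begin{proof}
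Assume $\Gamma\ne0$. Let $V=(v_0,\dots,v_{N-1})$ and $\Delta_l=\E[V|\G_l]-\E[V|\G_{l-1}]$, with
$\G_{-1}$ trivial. The entries of $\Delta_l$ with index above $l$ vanish. Write
$\Gamma^{[l]}z=\Gamma(z_l,z_{l-1},\dots,z_0,0,\dots)$. Then
$\E[s_k|\G_k]=\sum_{l\le k}(\Gamma^{[l]}\Delta_l)_{k-l}$, and orthogonality of martingale
increments gives
\begin{equation}\label{eq:mart}
\sum_k\E\big|\E[s_k|\G_k]\big|^2\le\sum_l\E|\Gamma^{[l]}\Delta_l|^2 .
\end{equation}
At time $l$, reveal first $\delta_l$ and then the packet. This splits $\Delta_l$ into two
martingale increments $\Delta'_l+\Delta''_l$, with $\Delta''_l=0$ when $\delta_l=0$. Therefore
\begin{equation}\label{eq:split}
\E|\Gamma^{[l]}\Delta_l|^2\le
\E\big[\|\Gamma\|^2|\Delta'_l|^2+|\Gamma^{[l]}\Delta''_l|^2\big].
\end{equation}

We sum the right side over one inter-event interval. Condition on $\G_\tau$ on the event
$\delta_\tau=1$, or take $\tau=-1$. The vector $V'=(v_{\tau+1},\dots,v_{N-1})$ is then standard
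normal. Let $T\in\{\tau+1,\dots,N-1,\infty\}$ be the next transmission time, let
$\pi_t=\Prob(T=t)$, and let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $V'$ given
$T=t$. The $\Delta'_l$ with $\tau<l\le T$ are the increments of a martingale that starts at $0$
and ends at $\mu_T$. The only nonzero $\Delta''_l$ in the interval occurs at $l=T$. So the
interval contributes
\begin{equation}\label{eq:cycle}
\sum_t\pi_t\big(\|\Gamma\|^2|\mu_t|^2+\tr(B_t\Sigma_t)\big).
\end{equation}
Here $B_\infty=0$, and otherwise $B_t$ is the block of $(\Gamma^{[t]})^\top\Gamma^{[t]}$ that
belongs to $V'$. In particular $\|B_t\|\le\|\Gamma\|^2$ and $\tr B_t\le|\Gamma|^2$.

The law of $V'$ given $T=t$ has relative entropy $\ln(1/\pi_t)$ with respect to the standard
normal law. Among laws with given mean and covariance, the Gaussian one has the least relative
entropy, so
\[
|\mu_t|^2+\tr(\Sigma_t-I)-\ln\det\Sigma_t\le2\ln(1/\pi_t).
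\]
Let $\rho=(1+\eps)\|\Gamma\|^2$. The matrix $X=(I-B_t/\rho)\Sigma_t$ has positive eigenvalues,
hence $\tr(X-I)-\ln\det X\ge0$. Subtracting this from the last display and multiplying by
$\rho$ gives
\[
\rho|\mu_t|^2+\tr(B_t\Sigma_t)\le2\rho\ln\frac1{\pi_t}-\rho\ln\det(I-B_t/\rho)
\le2\rho\ln\frac1{\pi_t}+(1+1/\eps)\tr B_t ,
\]
where we used $-\ln(1-z)\le z/(1-z)$. Thus \eqref{eq:cycle} is at most $2\rho$ times the
entropy of $T$, plus $(1+1/\eps)|\Gamma|^2\Prob(T<\infty)$.

Let $p_l=\Prob(\delta_l=1|\G_{l-1})$. By the chain rule, the entropy of $T$ is the expected sum
of $H(p_l)$ over the interval. Adding up all intervals, we find that \eqref{eq:mart} is at most
\[
2\rho\sum_l\E H(p_l)+(1+1/\eps)|\Gamma|^2Np .
\]
Concavity of $H$ gives the first claim. In the second case $H(p_l)=0$, and we let
$\eps\to\infty$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $m$ and $\sigma$ be arbitrary. If a design has error $D$ and rate at most $R\in(0,M]$, then
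for all $h\in\mathcal H_0$ and $\eps>0$
\begin{equation}\label{eq:lower}
D\ \ge\ Q(h)-\frac R{\sigma^2}\Big(2(1+\eps)\gamma(h)^2\ln\frac{eM}R+(1+1/\eps)\gamma_F(h)^2\Big).
\end{equation}
If the design is scheduled, then $D\ge Q(h)-R\gamma_F(h)^2/\sigma^2$.
\end{theorem}

\begin{proof}
Consider sensor $i$, and freeze $w$, the seed and the noises of all other sensors. Then
$\delta^i_k$ is a function of $v^i_0,\dots,v^i_k$, as in Lemma~\ref{lem:single}. The record
$Z^k$ is $\G_k$-measurable. Up to slot $\tau_k$ it is determined by
$v^i_0,\dots,v^i_{\tau_k}$, and afterwards sensor $i$ is silent, so the rest is determined by the
frozen data. In a scheduled design, $\delta^i_k$ is $\G_{k-1}$-measurable for the same reason.

By Jensen's inequality, $\E|\E[s^i_k|\F_k]|^2$ can only increase if $\F_k$ is replaced by $\G_k$
together with the frozen data. Apply Lemma~\ref{lem:single} and average over the frozen data and
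over $i$. If $R_N$ is the mean number of transmissions per slot up to time $N-1$, concavity of
$H$ gives
\[
\frac1N\sum_{k<N}\sum_i\E\big|\E[s^i_k|\F_k]\big|^2\le
2(1+\eps)\gamma(h)^2MH(R_N/M)+(1+1/\eps)\gamma_F(h)^2R_N .
\]
In the scheduled case the bound is $\gamma_F(h)^2R_N$. Now $MH(r/M)\le r\ln(eM/r)$, which
increases on $(0,M]$. Sum Lemma~\ref{lem:decouple} over $L\le k<N$, divide by $N$ and let
$N\to\infty$.
\end{proof}

\subsection{Filtered threshold policies}\label{S:design}

We now make the network imitate the outputs \eqref{eq:virtual} of a regular bank. The number of
sensors above a high threshold reacts strongly to a small common shift, which makes it an
efficient measurement. This reaction is linear only for moderate shifts. A small share of the
rate is therefore spent on a coarse common prediction $\bar x_k$, which every sensor subtracts.

Fix a regular bank and $c_0=\eps>0$. Form disjoint groups of $m'=\lfloor m/(\bar q+1)\rfloor$
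sensors: one \emph{fine} group of type $\nu_q$ for each $q\ge1$, and one \emph{coarse} group of
each type. Define rates $r_q$ and thresholds $t_q$ by
\[
r_0=\Big\lceil\frac{c_0\sigma^2}{2\Lambda}\Big\rceil=m'\bar\Phi(t_0),\qquad
r_q=\frac{c_q\sigma^2}{2\Lambda}=2m'\bar\Phi(t_q)\quad(q\ge1).
\]
Under \eqref{eq:regime} we have $\ln(m'/r_q)\sim\Lambda$, so that for every $q\ge0$
\begin{equation}\label{eq:scales}
t_q^2\sim2\Lambda\to\infty,\qquad t_q/\sigma\to0,\qquad r_qt_q^2/\sigma^2\to c_q .
\end{equation}
Start with $\bar x_k=0$ for $k\le0$. The residual of sensor $i$ is
$e^i_k=y^i_k-C_{\nu(i)}\bar x_k$. For $k<0$ it is replaced by independent dummy noise
$\sigma v^i_k$ drawn from the seed. Slot $k$ has one round and proceeds as follows.

\begin{enumerate}
\item \emph{Fine triggers.} A sensor of fine group $q$ transmits if
$|(u^q*e^i)_k|>\sigma t_q$. It sends the sign of $(u^q*e^i)_k$.
\item \emph{Coarse triggers.} A sensor of a coarse group transmits if $|e^i_k|>\sigma t_0$.
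It sends $e^i_k$.
\item \emph{Estimate.} Let $b^q_k$ be the sum of the signs sent by group $q$. The estimate
$\hat x_k$ is the output of the steady-state Kalman filter of the bank, driven by
\[
Y^q_k=b^q_k/\sqrt{r_q}+\sqrt{c_q}\,(u^q*C_{\nu_q}\bar x)_k .
\]
\item \emph{Coarse prediction.} Let $e^+$ and $e^-$ be the $r_0$th largest and the $r_0$th
smallest residual in the coarse group of type $\nu$. Put
\[
\hat\theta_{k,\nu}=\max(e^+-\sigma t_0,0)+\min(e^-+\sigma t_0,0),\qquad
\bar x_{k+1}=A\bar x_k+K\hat\theta_k .
\]
\end{enumerate}
Step 4 uses only the record. If at least $r_0$ positive residuals were sent, then $e^+$ is the
$r_0$th largest of them, and otherwise the maximum is zero. The minimum is found in the same way.

\begin{lemma}\label{lem:design}
Under \eqref{eq:regime}, this design satisfies, uniformly in $k$,
\[
\E|x_k-\hat x_k|^2\le P_\B+o(1),\qquad
\sum_i\E\delta^i_k\le(c_\B+2d\eps+o(1))\frac{\sigma^2}{2\Lambda}.
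\]
The same holds if $w$ is any zero-mean Gaussian sequence, independent of the sensor noises and
the seed, whose joint covariance matrix is at most $\operatorname{diag}(W,W,\dots)$.
\end{lemma}

The proof is in Appendix~\ref{A:design}. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $(A,C)$ be detectable and $D_{\min}<D<D_{\max}$. Under \eqref{eq:regime},
\begin{equation}\label{eq:main}
R^*(D)\ \sim\ \frac{c(D)\,\sigma^2}{2\ln(m/\sigma^2)} ,
\end{equation}
and filtered threshold policies come within any fixed factor above one of this rate. Every
scheduled design with error at most $D$ has rate at least $c'\sigma^2$, where $c'>0$ does not
depend on $m$ or $\sigma$.
\end{theorem}

\begin{proof}
Let $0<c<c(D)$. Choose $h\in\mathcal H_0$ and $\eps>0$ with $Q(h)-(1+\eps)c\gamma(h)^2>D$. For
$R=c\sigma^2/(2\Lambda)$ we have $R/\sigma^2\to0$ and $\ln(eM/R)\sim\Lambda$. The right side of
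\eqref{eq:lower} then eventually exceeds $D$, so $R^*(D)\ge R$. Since $Q(h)>D$, the second part
of Theorem~\ref{thm:lower} gives the claim on scheduled designs.

Let $c>c(D)$, and let $\eps$ be so small that $P(c)+\eps<D$. Apply Lemma~\ref{lem:design} to the
bank from Lemma~\ref{lem:dual}. The error is eventually below $D$, and the rate is at most
$(c+3d\eps+o(1))\sigma^2/(2\Lambda)$. Let $\eps\to0$ and $c\to c(D)$.
\end{proof}

Thus long packets, several rounds, asymmetric triggers and exact Bayesian filtering bring no gain
to leading order. If $A$ is stable, one can take $K=0$ and drop the coarse groups. The sensors
then never listen to the network, and every packet is one bit.

\begin{remark}
The network sizes outside \eqref{eq:regime} behave differently. If $m=O(\sigma^2)$, then
\eqref{eq:lower} forces a rate of order $\sigma^2$, so a fixed fraction of the sensors must
transmit in an average slot. If $\Lambda/\sigma^2$ stays away from zero, then $R^*(D)$ stays
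bounded, however noisy the sensors are. To see this, suppose $R^*(D)\to\infty$ along a sequence,
and switch off sensors until $\Lambda\sim\sigma^2/\min(\sigma,\sqrt{R^*(D)})$. By
\eqref{eq:main} the smaller network would need a smaller rate, which is impossible.
\end{remark}

\begin{remark}
As in \cite{molin}, the shape of the noise density matters. Suppose that $v^i_k$ has a smooth
positive density $f$ with $f'/f$ bounded, such as the logistic density. Lemma~\ref{lem:decouple}
and \eqref{eq:mart} hold by the same proofs if $v$ is replaced by $-f'(v)/f(v)$ in $s_k$ and $V$.
Now $|\Gamma^{[l]}\Delta_l|\le b$ for a constant $b$. Given $\G_{l-1}$, the increment $\Delta_l$
has mean zero and is constant on $\{\delta_l=0\}$, so that
$\E|\Gamma^{[l]}\Delta_l|^2\le b\E|\Gamma^{[l]}\Delta_l|\le2b^2\E\delta_l$. Hence
$D\ge Q(h)-2b^2R/\sigma^2$ for every design, and the logarithmic gain disappears.
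\end{remark}

\subsection{First-order systems}

Let $n=d=1$, $A=a\in\R$ and $W=C=1$. Put $\lambda(\omega)=|1-ae^{\mathrm i\omega}|^2$. For a
positive continuous function $S$ define
\[
\mathcal I(S)=\Big\langle\frac{\ln(1+\lambda/S)}{\lambda}\Big\rangle,
\]
with integrand $1/S$ where $\lambda=0$. Let $F_a(z)=(1-e^{-(1-a^2)z})/(1-a^2)$, and $F_a(z)=z$
for $|a|=1$.

\begin{theorem}\label{thm:scalar}
For $c>0$, let $\kappa>0$ be the unique number for which
\begin{equation}\label{eq:spectrum}
S_\kappa=\tfrac12\big(\sqrt{\lambda^2+4\kappa}-\lambda\big)
\end{equation}
has mean $c$. Then $P(c)=F_a(\mathcal I(S_\kappa))$. This value is approached by banks with a
single minimum-phase filter $u$ for which $c\,|u(e^{\mathrm i\omega})|^2$ tends uniformly to
$S_\kappa$.
\end{theorem}

\begin{proof}
Identify square-summable sequences with power series in the Hardy space of the unit disc, and let
$T_f$ denote multiplication by $f$. Then $\Gamma_1(h)u=T_u^*h$ and
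$Q(h)=2h_0-|T_{1-az}^*h|^2$. Let $S$ be a strictly positive even trigonometric polynomial. By the
Fej\'er--Riesz theorem there are real polynomials $g$ and $f$ without zeros in the closed disc
such that $|g|^2=S$ and $|f|^2=S+\lambda$ on the circle. Put
$P_S=\sup_h\{Q(h)-|T_g^*h|^2\}$. This is $P_\B$ for a bank with one filter and weight
$\langle S\rangle$, so $P_S\ge P(\langle S\rangle)$.

Conversely, given a regular bank, take $S=\sum_qc_q|u^q(e^{\mathrm i\omega})|^2$, which has mean
$c_\B$. The analytic functions $\varphi_q=\sqrt{c_q}\,u^q/g$ satisfy $\sum_q|\varphi_q|^2=1$ on
the circle. Since $T_{\varphi_q}^*$ is multiplication by $\bar\varphi_q$ followed by a projection,
\[
\sum_qc_q|T_{u^q}^*h|^2=\sum_q|T_{\varphi_q}^*T_g^*h|^2\le|T_g^*h|^2 .
\]
Thus $P_S\le P_\B$. By Lemma~\ref{lem:dual} and the continuity of $P$,
\begin{equation}\label{eq:infS}
P(c)=\inf\{P_S:\langle S\rangle\le c\}.
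\end{equation}

Next we show that $P_S=F_a(\mathcal I(S))$. For $|a|<1$, expressions of this type are classical
in Wiener filtering \cite{snyders}. As $T_g$ is invertible, $P_S$ is the $(0,0)$ entry of
$(T_{1-az}T_{1-az}^*+T_gT_g^*)^{-1}$. Equivalently,
\[
P_S=\min\{|\alpha|^2+|\beta|^2:\ (1-az)\alpha+g\beta=1\},
\]
with $\alpha,\beta$ in the Hardy space. On the circle the constraint gives, pointwise,
$|\alpha|^2+|\beta|^2=(1-2\operatorname{Re}(g\beta)+|f\beta|^2)/\lambda$.

Let $z_0=a$ if $|a|<1$, and $z_0=1/a$ if $|a|>1$. In both cases $|1-a^2|/\lambda$ is the Poisson
kernel at $z_0$. Integration over the circle therefore gives
\[
|1-a^2|\,(|\alpha|^2+|\beta|^2)\ge1-2g(z_0)\beta(z_0)+f(z_0)^2\beta(z_0)^2 ,
\]
with equality when $f\beta$ is constant. The Poisson formula for $\ln|f/g|^2$ shows that
$\vartheta:=f(z_0)^2/g(z_0)^2=\exp(|1-a^2|\mathcal I(S))$. If $|a|<1$, then $\beta$ is
unconstrained, and the minimum of the right side is $1-1/\vartheta$. If $|a|>1$, the constraint
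says exactly that $g(z_0)\beta(z_0)=1$, and the minimum is $\vartheta-1$. This proves the formula
for $|a|\ne1$. Both of its sides are continuous in $a$, so it holds for all $a$.

It remains to minimize $\mathcal I$, since $F_a$ is increasing. The integrand of $\mathcal I$ is
convex in $S$, with derivative $-1/(S(S+\lambda))$. At $S_\kappa$ this derivative equals
$-1/\kappa$ for every $\omega$. Hence
$\mathcal I(S)\ge\mathcal I(S_\kappa)-\langle S-S_\kappa\rangle/\kappa\ge\mathcal I(S_\kappa)$
whenever $\langle S\rangle\le c$. The Fej\'er means of $S_\kappa$ are admissible in
\eqref{eq:infS} and converge uniformly to $S_\kappa$, which finishes the proof.
\end{proof}

For $a\neq0$ the shape of the spectrum \eqref{eq:spectrum} depends on $\kappa$, and thus on the
error required of the whole network. In this sense triggers and estimator are designed jointly,
although each trigger is symmetric.

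\section{APPLICATION TO A WIENER PROCESS}\label{S:wiener}

Weak sensors arise without any scaling of the noise when a process must be tracked accurately in
continuous time, because only a short stretch of each measurement is then relevant. Let $x(t)$ be
a standard Wiener process, and let $m$ sensors observe
\[
dy^i(t)=x(t)\,dt+\sigma\,dv^i(t),
\]
where the $v^i$ are further independent standard Wiener processes. Rounds take place at the ticks
of a clock whose period is part of the design and may be arbitrarily small. The estimate
$\hat x(t)$ uses the record up to time $t$. Error and rate are the upper long-run averages, per
unit time, of $\E(x(t)-\hat x(t))^2$ and of the expected number of packets.

\begin{theorem}\label{thm:wiener}
Fix $\sigma$. Let $D\to0$ and $m\to\infty$ such that $mD^2\to\infty$ and $D^2\ln m\to0$. Then
\[
R^*(D)\sim\frac{\mathsf K\,\sigma^2}{D^3\ln(mD^2/\sigma^2)},\qquad
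\mathsf K=\frac{\mathrm B(\frac14,\frac12)^4}{6\pi^4}=1.2940\ldots,
\]
where $\mathrm B$ is the beta function.
\end{theorem}

The proof is in Appendix~\ref{A:wiener}. The two conditions mark the natural ends of the problem.
The first says that $D$ is large compared with $\sigma/\sqrt m$, the error of the Kalman--Bucy
filter that receives all measurements. The second says that the rate is large compared with
$1/(6D)$, the rate of the threshold policy of one noiseless sensor \cite{astrom}.

The choice of the filter matters, but a simple one is nearly optimal. For $a=1$,
Appendix~\ref{A:wiener} shows that $c(D)\sim2\mathsf K/D^3$ for large $D$. Thresholding the
unfiltered residual corresponds to a constant $S$, and the Riccati equation then requires the
weight $1/(D(D+1))$, which is larger by an unbounded factor. For the first-order low-pass spectrum
$S=2cb/(\omega^2+b^2)$, the small-$c$ limit of $\mathcal I$ is
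\[
\frac1{2\pi}\int_\R\frac{\ln(1+\omega^2/S)}{\omega^2}\,d\omega
=\Big(\frac b{2c}+\sqrt{\frac2{cb}}\Big)^{1/2}.
\]
This is least at $b^3=2c$, that is, for the time constant $1/b=D/\sqrt3$. It replaces $\mathsf K$
by $3\sqrt3/4=1.2990\ldots$, a loss of $0.4\%$.

\section{CONCLUSIONS}

For many weak Gaussian sensors, the joint design of event-triggers and estimator has a complete
solution to leading order. A network with rate $R$ acts like the best bank of linear measurements
of total weight $2R\ln(m/R)/\sigma^2$. Symmetric thresholds on filtered residuals realize this
bank, and no use of packets, silence or interaction does better. The gain over scheduled
transmission grows at least like the logarithm of $m/\sigma^2$.

The lower bound holds for every network, but the design is proved optimal only in the limit. The
relevant large parameter is a logarithm, so slow convergence should be expected. Exact optimal
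policies for a fixed number of sensors remain open, as do the constants when $m$ is proportional
to $\sigma^2$ or exponential in it.

\begin{thebibliography}{99}\small
\bibitem{astrom} K.~J. {\AA}str\"om and B.~Bernhardsson, ``Comparison of Riemann and Lebesgue
sampling for first order stochastic systems,'' in \emph{Proc. IEEE CDC}, 2002.
\bibitem{rabi} M.~Rabi, G.~V. Moustakides and J.~S. Baras, ``Adaptive sampling for linear state
estimation,'' \emph{SIAM J. Control Optim.}, vol.~50, 2012.
\bibitem{lipsa} G.~M. Lipsa and N.~C. Martins, ``Remote state estimation with communication costs
for first-order LTI systems,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.
\bibitem{molin} A.~Molin and S.~Hirche, ``Event-triggered estimation of linear systems: An
iterative algorithm and optimality properties,'' arXiv:1203.4980, 2012.
\bibitem{chakravorty} J.~Chakravorty and A.~Mahajan, ``Fundamental limits of remote estimation of
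autoregressive Markov processes under communication constraints,'' arXiv:1505.04829, 2015.
\bibitem{trimpe14} S.~Trimpe and R.~D'Andrea, ``Event-based state estimation with variance-based
triggering,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
\bibitem{weerakkody} S.~Weerakkody, Y.~Mo, B.~Sinopoli, D.~Han and L.~Shi, ``Multi-sensor
scheduling for state estimation with event-based, stochastic triggers,'' arXiv:1502.03068, 2015.
\bibitem{trimpe17} S.~Trimpe, ``Event-based state estimation: An emulation-based approach,''
arXiv:1703.08342, 2017.
\bibitem{vasconcelos} M.~M. Vasconcelos and N.~C. Martins, ``Optimal estimation over the collision
channel,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{rago} C.~Rago, P.~Willett and Y.~Bar-Shalom, ``Censoring sensors: A
low-communication-rate scheme for distributed detection,'' \emph{IEEE Trans. Aerosp. Electron.
Syst.}, vol.~32, 1996.
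\bibitem{msechu} E.~J. Msechu and G.~B. Giannakis, ``Sensor-centric data reduction for estimation
with WSNs via censoring and quantization,'' \emph{IEEE Trans. Signal Process.}, vol.~60, 2012.
\bibitem{hadar} U.~Hadar and O.~Shayevitz, ``Distributed estimation of Gaussian correlations,''
\emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{barnes20} L.~P. Barnes, Y.~Han and A.~\"Ozg\"ur, ``Lower bounds for learning
distributions under communication constraints via Fisher information,'' \emph{J. Mach. Learn.
Res.}, vol.~21, 2020.
\bibitem{barnes21} L.~P. Barnes and A.~\"Ozg\"ur, ``Fisher information and mutual information
constraints,'' arXiv:2102.05802, 2021.
\bibitem{kostina} V.~Kostina and B.~Hassibi, ``The CEO problem with inter-block memory,''
arXiv:1910.02534, 2019.
\bibitem{anderson} B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Filtering}. Prentice-Hall, 1979.
\bibitem{sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, 1958.
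\bibitem{bobrovsky} B.~Z. Bobrovsky and M.~Zakai, ``A lower bound on the estimation error for
Markov processes,'' \emph{IEEE Trans. Autom. Control}, vol.~20, 1975.
\bibitem{gill} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian
Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.
\bibitem{snyders} J.~Snyders, ``Error expressions for optimal linear filtering of stationary
processes,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, 1972.
\bibitem{borell} C.~Borell, ``Convex measures on locally convex spaces,'' \emph{Ark. Mat.},
vol.~12, 1974.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:design}}\label{A:design}

Throughout, $\sigma$ is large, and all bounds and limits are uniform in time. The hazard rate
$\phi(t)/\bar\Phi(t)$ is increasing and lies between $t$ and $t+1/t$ for $t>0$. We use the norm
$\|X\|_{\exp}=\inf\{b>0:\E e^{|X|/b}\le2\}$.

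\emph{Step 1: the coarse error.} Let $\xi_k=x_k-\bar x_k$. We show that $\|\xi_k\|_{\exp}$ is
bounded. Let $v^+$ and $v^-$ be the $r_0$th largest and the $r_0$th smallest noise at time $k$ in
the coarse group of type $\nu$, and put $\zeta^\pm=\sigma(v^\pm\mp t_0)$. With
$\theta=C_\nu\xi_k$ we have
$\hat\theta_{k,\nu}=\max(\theta+\zeta^+,0)+\min(\theta+\zeta^-,0)$. Hence, whatever the size of
$\theta$,
\begin{equation}\label{eq:coarse}
|\hat\theta_{k,\nu}-C_\nu\xi_k|\le|\zeta^+|+|\zeta^-| .
\end{equation}

Fix $z>0$. If $\zeta^+>z$, at least $r_0$ noises exceed $t_0+z/\sigma$. If $\zeta^+<-z$, fewer
than $r_0$ noises exceed $t_0-z/\sigma$. These two counts are binomial. By the hazard bound, their
means are at most $r_0e^{-t_0z/\sigma}$ and at least $r_0e^{t_0z/(2\sigma)}$, respectively. By
\eqref{eq:scales}, both of these numbers are $\sim r_0$ and differ from $r_0$ by at least
$(z\sqrt\eps/2+o(1))\sqrt{r_0}$. For a count with mean $\mu$, Chebyshev's inequality gives the
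bound $\mu/(\mu-r_0)^2$, which decreases as $\mu$ moves away from $r_0$. Therefore
$\limsup\Prob(|\zeta^+|>z)\le8/(\eps z^2)$. For $z=6/\sqrt\eps$ this is below $1/4$.

The density of $v^+$ is proportional to $(1-\bar\Phi)^{m'-r_0}\bar\Phi^{r_0-1}\phi$, which is
log-concave. Borell's lemma \cite{borell} states that a variable $\zeta$ with log-concave density
and $\Prob(|\zeta|\le z)\ge3/4$ satisfies $\Prob(|\zeta|>sz)\le3^{-(s+1)/2}$ for $s\ge1$. So
$\|\zeta^+\|_{\exp}$ is bounded, and by symmetry so is $\|\zeta^-\|_{\exp}$. Since
\[
\xi_{k+1}=(A-KC)\xi_k+w_k-K(\hat\theta_k-C\xi_k)
\]
and $A-KC$ is stable, the claim follows from \eqref{eq:coarse} and the triangle inequality.
Independence of the $w_k$ was not used.

\emph{Step 2: the rate.} Let $\theta^q_k=(u^q*C_{\nu_q}\xi)_k$. Let $\theta$ stand for any
$\theta^q_k$ or $C_\nu\xi_k$, and let $t$ be the corresponding threshold. By Step 1,
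$\|\theta\|_{\exp}$ is bounded. As $t/\sigma\to0$,
\begin{equation}\label{eq:chi}
\chi(\theta):=e^{2t|\theta|/\sigma}\to1\quad\text{in every }L^s,\ s<\infty .
\end{equation}
Given $\theta$, a sensor of the group transmits with probability
$p(\theta)=\bar\Phi(t-\theta/\sigma)+\bar\Phi(t+\theta/\sigma)$, because the noise in its test is
independent of $\theta$. This function increases in $|\theta|$, and the hazard bound gives
\begin{equation}\label{eq:p}
1\le p(\theta)/p(0)\le\chi(\theta).
\end{equation}
Now $m'p(0)$ equals $r_q$ for a fine group and $2r_0$ for a coarse group. With \eqref{eq:chi}
this proves the bound on the rate.

\emph{Step 3: the sign counts.} Let $\mathcal K$ be generated by $w$ and the noises of the coarse
groups. All $\theta^q_k$ are $\mathcal K$-measurable. Fix $q\ge1$ and $t=t_q$, and let $\psi(z)$
be the sign of $z$ if $|z|>t$ and zero otherwise. Then
\[
b^q_k=\sum_i\psi(n^i_k+\theta^q_k/\sigma),\qquad n^i=u^q*v^i .
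\]
The $n^i$ are stationary Gaussian sequences of unit variance, independent of each other and of
$\mathcal K$. Since $u^q$ has finite support, their correlations at nonzero lags are at most some
$\varrho\in[0,1)$ in modulus. The signal $Y^q_k$ has the form \eqref{eq:virtual} with
$\eta^q_k=b^q_k/\sqrt{r_q}-\sqrt{c_q}\,\theta^q_k$. Write $\eta=\bar\eta+\tilde\eta$, where
$\bar\eta=\E[\eta|\mathcal K]$.

With $\theta=\theta^q_k$, the conditional mean of one sign is
\[
\mu(\theta)=\int_{-\theta/\sigma}^{\theta/\sigma}\phi(t+s)\,ds
=2\phi(t)\int_0^{\theta/\sigma}\cosh(ts)\,e^{-s^2/2}ds .
\]
This is $2\phi(t)\theta/\sigma$ times a factor between $1-\theta^2/(2\sigma^2)$ and
$\chi(\theta)$, and the factor tends to one in every $L^s$. Moreover
$2m'\phi(t)/(\sigma\sqrt{r_q})\sim t\sqrt{r_q}/\sigma\to\sqrt{c_q}$. Hence
$\E|\bar\eta_k|^2\to0$.

The conditional variance of $\eta^q_k$ is $(p(\theta)-\mu(\theta)^2)/p(0)$. We have
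$|\mu(\theta)|\le p(\theta)$ and $p(0)\to0$, so \eqref{eq:chi} and \eqref{eq:p} give
$\E(\tilde\eta^q_k)^2\to1$.

Let $l\ne k$ and $\theta'=\theta^q_l$. If a sensor transmits at both times, then
$|n^i_k|+|n^i_l|>2t-(|\theta|+|\theta'|)/\sigma$. The left side is the maximum of four zero-mean
Gaussian variables of variance at most $2(1+\varrho)$. The Chernoff bound with parameter
$t/(1+\varrho)$ shows that this event has conditional probability at most
$4e^{-t^2/(1+\varrho)}\chi(\theta)\chi(\theta')$. Therefore
\[
|\E[\tilde\eta^q_k\tilde\eta^q_l]|\le
\Big(\frac{4e^{-t^2/(1+\varrho)}}{p(0)}+p(0)\Big)\E[\chi(\theta)\chi(\theta')]\to0 ,
\]
because $p(0)=e^{-(1+o(1))t^2/2}$ and $\varrho<1$. Different fine groups are conditionally
independent, so their $\tilde\eta$ are uncorrelated.

\emph{Step 4: the error.} Insert $\eta=\bar\eta+\tilde\eta$ into \eqref{eq:kf}. Since
$\sum_j|\beta_j|<\infty$, the part driven by $\bar\eta$ tends to zero in $L^2$, and the part driven
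by $\tilde\eta$ has mean square at most $\sum_j|\beta_j|^2+o(1)$. The part driven by $w$ is
$\mathcal K$-measurable and thus uncorrelated with $\tilde\eta$. Under the covariance assumption
its mean square is at most $\sum_j|\alpha_jW^{1/2}|^2$. The total is at most $P_\B+o(1)$.\qed

\section{Proof of Theorem \ref{thm:wiener}}\label{A:wiener}

\emph{Step 1: the constant.} Take $a=1$ in Theorem~\ref{thm:scalar}, so that $D_{\min}=0$ and
$D_{\max}=\infty$. Substitute $\omega=\kappa^{1/4}s$ and let $\kappa\to0$. Then
$\lambda/\sqrt\kappa\to s^2$ and $S_\kappa/\sqrt\kappa\to z$, where $z\in(0,1]$ solves
$s^2=1/z-z$. On $[-\pi,\pi]$ we have $4\omega^2/\pi^2\le\lambda\le\omega^2$, so both rescaled
integrands are bounded by a multiple of $\ln(2+s^2)/(1+s^2)$. Write
$\mathrm B=\mathrm B(\frac14,\frac12)$. Dominated convergence and integration by parts give
\begin{align*}
\kappa^{-3/4}\langle S_\kappa\rangle&\to\frac1\pi\int_0^\infty z\,ds
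=\frac1\pi\int_0^1\sqrt{\frac{1-z^2}z}\,dz=\frac{\mathrm B}{3\pi},\\
\kappa^{1/4}\mathcal I(S_\kappa)&\to\frac1\pi\int_0^\infty\frac{-2\ln z}{s^2}\,ds
=\frac2\pi\int_0^1\frac{dz}{\sqrt{z(1-z^2)}}=\frac{\mathrm B}\pi .
\end{align*}
Hence
\begin{equation}\label{eq:cT}
T^3c(T)\to2\mathsf K\qquad(T\to\infty).
\end{equation}

\emph{Step 2: rescaling.} Fix $T>4$. Measure time in units of $D/T$ and the state in units of
$\sqrt{D/T}$. The state is again a standard Wiener process, the target error is $T$, and the noise
level is $\sigma'=\sigma T/D$. A rate $R$ becomes $RD/T$. The hypotheses imply \eqref{eq:regime}
for $(m,\sigma')$, with $\Lambda=\ln(m/\sigma'^2)\sim\ln(mD^2/\sigma^2)$. We show that the minimal
rate $R'$ in the new units satisfies
\begin{equation}\label{eq:sandwich}
c(T+1)-o(1)\le\frac{2\Lambda R'}{\sigma'^2}\le c\big((\sqrt T-2)^2\big)+o(1).
\end{equation}
The middle term equals $2\Lambda R^*(D)D^3/(\sigma^2T^3)$. The theorem thus follows from
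\eqref{eq:cT} on letting $T\to\infty$.

\emph{Step 3: the lower bound.} We simulate a continuous-time design with error at most $T$ on the
discrete network with $x_k=x(k+1)$ and noise level $\sigma'$. For $0\le s\le1$, $x(k+s)$ is
$(1-s)x_{k-1}+sx_k$ plus a Brownian bridge. The bridges are independent of all $x_k$, and we place
them in the seed. Given the bridge, the observation of one sensor on $(k,k+1]$ is a linear Gaussian
measurement of $(x_{k-1},x_k)$ with information matrix
\[
\frac1{\sigma'^2}\begin{pmatrix}1/3&1/6\\1/6&1/3\end{pmatrix}\preceq\frac1{2\sigma'^2}I .
\]
It can therefore be generated from measurements of $x_{k-1}$ and $x_k$ with independent noises of
variance $2\sigma'^2$, by interpolating them linearly and adding independent Gaussian noise.

Such measurements are available. If $\tilde v^i_k$ is a standard normal variable from the seed,
then $y^i_k\pm\sigma'\tilde v^i_k$ measure $x_k$ with independent noises of variance $2\sigma'^2$.
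One is used in slot $k$ and the other in slot $k+1$. The value $x_{-1}=0$ is known.

Run the ticks in $(k,k+1]$ as the rounds of slot $k$, and put
$\hat x_k=\int_k^{k+1}\hat x(t)\,dt$. The rate does not increase. Since $x(k+1)-x(t)$ is
independent of $x(t)-\hat x(t)$, Jensen's inequality shows that the error is at most $T+1$.
Theorem~\ref{thm:main} gives the left inequality in \eqref{eq:sandwich}.

\emph{Step 4: the upper bound.} Now put $x_k=\int_k^{k+1}x(t)\,dt$ and $y^i_k=y^i(k+1)-y^i(k)$.
Then \eqref{eq:sensor} holds with noise level $\sigma'$. The increments $w_k=x_{k+1}-x_k$, with
$w_{-1}=x_0$, are jointly Gaussian. Their variances are at most $2/3$, and their covariances are
$1/6$ at lag one and zero at larger lags. Their covariance matrix is thus at most $I$, and
Lemma~\ref{lem:design} applies.

As in the proof of Theorem~\ref{thm:main}, we obtain $\E(x_k-\hat x_k)^2\le(\sqrt T-2)^2$ for all
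$k$, at the rate given by the right side of \eqref{eq:sandwich}. Slot $k$ takes place at time
$k+1$, and we set $\hat x(t)=\hat x_k$ on $[k+1,k+2)$. On this interval
$\E(x(t)-x_k)^2\le4/3$. By the triangle inequality in $L^2$, the error is at most $T$.\qed

\end{document}
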